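# Minimax rates for the lag kernels of a partially functional autoregression with many serially dependent covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Koch and Xu (2019) established consistency for the lag kernels of a partially functional autoregression under two-layer sparsity. We determine how accurately these kernels can be estimated. We consider $n$ curves from a stable Gaussian model with a fixed number of kernels of Sobolev smoothness $r$, an unknown noise spectrum, and a bounded signal-to-noise ratio at each frequency. There are $d$ short-memory covariates with identity contemporaneous covariance. At most $s$ are active, with at most $q$ nonzero Fourier coefficients in total. Up to a factor $\log^3 d$, the minimax squared $L^2$ risk is

$$
n^{-\kappa}+\min\Big\{\frac{s^2}{n^2},\ \frac{q\sqrt d}{n^2},\ \Big(\frac d{n^2}\Big)^{\kappa},\ 1\Big\},\qquad \kappa=\frac{2r}{2r+1}.
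$$

We find the exact order when $s\le d^{1/2-\epsilon}$ and when there is no sparsity. The lower bound holds even for independent MA(1) covariates with a known law, whereas the second summand disappears for serially independent covariates. Estimators that treat the frequencies separately can lose a power of $n$.

**Keywords:** Functional time series; High dimensionality; Minimax lower bound; Two-layer sparsity.

## 1 Introduction

Daily curves are often forecast from their own past and from many scalar series. The partially functional autoregressive (pFAR) model of Chen, Koch and Xu (2019) combines both sources. Their Theorem 3.1 bounds the error of a sparse group lasso for the Fourier coefficients, and their Theorem 3.2 deduces consistency of the lag kernels. In their application, the fitted kernels help to decide whether a gas flow is driven by its own past or by prices and temperatures. Such covariates are serially dependent, and omitted serially dependent effects distort lag coefficients (Griliches 1961). We ask how much of this distortion is unavoidable when the covariates are all observed but are numerous.

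Liu et al. (2016) obtained rates for convolutional autoregressions without covariates, and Mas and Roche (2026) studied minimax prediction in functional autoregression. Kong et al. (2016) and Fang et al. (2020) gave upper bounds for models with functional and high-dimensional scalar covariates. Wang et al. (2020) found minimax prediction rates for independent data, in which the scalar covariates contribute the usual sparse regression rate. These results do not identify the cost of the covariates when only the lag kernels are of interest.

The closest results concern a single parameter in sparse regression. Debiasing goes back to Zhang and Zhang (2014), among others; see Adamek et al. (2023) for time series. For independent data and $s\le d^{1/2-\epsilon}$, the optimal error is $n^{-1/2}+s\log d/n$, and the second term can be removed if the design law is known (Cai and Guo 2017; Javanmard and Montanari 2018). For quadratic functionals, the cost of sparsity stops growing near $s=\sqrt d$ (Collier et al. 2017; Verzelen and Gassiat 2018). Collier and Dalalyan (2019) studied a vector of linear functionals under a shared support. Our target consists of infinitely many dynamic parameters whose nuisance vectors share a support.

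We make three contributions.

1) We prove a lower bound under both layers of sparsity. Knowing the covariate law does not remove the sparsity cost. This cost keeps growing beyond $s=\sqrt d$, at a different speed for each layer.

2) We attain the bound up to logarithms, and up to constants in two regimes. No restricted eigenvalue condition is needed. The main step is a pooled estimator whose covariate cost, summed over all frequencies, is of order $(s\log d/n)^2$, the same as for one frequency.

3) We show that pooling is necessary. For $s\le d^{1/2-\epsilon}$, the rate without covariates is attainable exactly when $s\log d\lesssim n^{(r+1)/(2r+1)}$. If $q$ is unrestricted, any method that works frequency by frequency needs $s\log d\lesssim\sqrt n$.

Section 2 describes the model and the estimators, Section 3 states the results, and Section 4 concludes. The proofs follow as supplementary material.

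## 2 The pFAR model and its estimation

### 2.1 The model

We observe $(Y_t,z_t)$, $t=1-p,\dots,n$, from the stationary solution of

$$
Y_t(\tau)=\sum_{j=1}^p\int_0^1\beta_j(\tau-u)Y_{t-j}(u)\,du+\sum_{\ell=1}^d\gamma_\ell(\tau)z_{t-1,\ell}+\varepsilon_t(\tau),\qquad \tau\in[0,1]. \tag{1}
$$

The kernels $\beta_j$ have period one, and the innovation curves $\varepsilon_t$ are IID.

### 2.2 Fourier expansion and the parameter class

Let $y_{tk},b_{jk},g_{\ell k},e_{tk}$ be the coefficients of $e^{2\pi ik\tau}$ in $Y_t,\beta_j,\gamma_\ell,\varepsilon_t$. Put $b_k=(b_{jk})_{j\le p}$ and $g_k=(g_{\ell k})_{\ell\le d}$. Stacking $t=1,\dots,n$ turns (1) into

$$
y_k=X_kb_k+Zg_k+e_k,\qquad k\ge0, \tag{2}
$$

where $(X_k)_{tj}=y_{t-j,k}$ and $Z_{t\ell}=z_{t-1,\ell}$. We write $|\cdot|$ for the Euclidean norm on $\mathbb C^p$, $\|\cdot\|$ for other Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

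Fix $p\ge1$, $r>0$, $M\ge1$ and $\varrho\in(0,1)$. Constants $c,C>0$ depend only on these four numbers. Let $n\ge4$, $2\le s\le d$ and $s\le q\le\infty$. Given a known positive definite matrix $\Omega$, the class $\mathcal P_\Omega$ is defined by the following conditions.

- **C1.** $\sum_j|b_{jk}|\le\varrho$ for every $k$, and $\sum_{k\ge0}(1+k)^{2r}|b_k|^2\le M$.
- **C2.** The $e_{tk}$, $k\ge0$, are independent centered Gaussians, real for $k=0$ and circular for $k\ge1$. Their variances $\sigma_k^2>0$ are summable and unknown.
- **C3.** The process $(z_t)$ is centered, stationary, Gaussian and independent of the innovations. It satisfies $\mathrm{Cov}(z_t)=\Omega$ and $|\mathrm{Corr}(u^Tz_t,v^Tz_{t+h})|\le M\varrho^{|h|}$ for all $u,v\ne0$.
- **C4.** $g_k^*\Omega g_k\le M\sigma_k^2$ for every $k$.
- **C5.** The matrix $(g_{\ell k})_{\ell\le d,\,k\ge0}$ has at most $s$ nonzero rows and at most $q$ nonzero entries.

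Condition C5 is two-layer sparsity with one group per covariate. The minimax risk is

$$
\mathcal R_\Omega=\inf_{\hat\beta}\sup_{\mathcal P_\Omega}E\sum_{j=1}^p\|\hat\beta_j-\beta_j\|_{L^2}^2 .
$$

### 2.3 Estimation

Each estimator uses the frequencies $0\le k<K$ and sets the other coefficients to zero. Each final estimate of $b_k$ is projected onto the unit ball, and its real part is taken at $k=0$. Put $\Lambda=\log d$ and $\nu_k=\|y_k\|^2/n$. The tuning constants $c_1,C_1,\dots,C_4$ are fixed in the proofs. We omit $k$ when only one frequency is involved.

**Moment estimator.** Let $\hat m_i^{(1)}$ and $\hat m_i^{(2)}$ be the averages of $y_{t-i}\Omega^{-1/2}z_{t-1}$ over the first and last thirds of the sample. Set

$$
\hat V_{ij}=\frac1n\sum_{t=1}^n\bar y_{t-i}y_{t-j}-\hat m_i^{(1)*}\hat m_j^{(2)},\qquad 1\le i\le p,\quad 0\le j\le p .
$$

The estimator $\hat b^{\rm M}$ minimizes $\sum_i|\hat V_{i0}-\sum_{j\ge1}\hat V_{ij}b'_j|^2$ over $|b'|\le1$. The subtracted product is a second-order correction in the spirit of Robins et al. (2008).

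**Estimator for element sparsity.** Let $(\tilde b,\tilde g)$ minimize

$$
\|y-Xb'-Zg'\|^2+C_1\nu\Lambda\|g'\|_0\quad\text{subject to}\quad(\|g'\|_0+1)\Lambda\le c_1n,
$$

and let $\tilde e$ be its residual. Let $L$ be the $n\times n$ lower shift matrix and put $\mathrm{ac}(w)=((L^jw)^*w)_{j\le p}$. Let $\Phi(b)$ be the lower triangular Toeplitz matrix with first column $(1,-b_1,\dots,-b_{p-1})^T$. Residual autocorrelations are nearly linear in the error of the lag coefficients (Box and Pierce 1970), which suggests

$$
\check b=\tilde b+\Phi(\tilde b)\,\mathrm{ac}(\tilde e)/\|\tilde e\|^2 .
$$

To obtain $\hat b^{\rm E}$, project $\check b$ onto the unit ball, and then onto the ball of radius $\rho_n=C_2\sqrt d\,\Lambda^2/n$ around $\hat b^{\rm M}$. Verzelen and Gassiat (2018) also combine a sparse and a dense estimator.

**Pooled estimator.** For $S\subset\{1,\dots,d\}$ with $|S|\le n$, let $P_S$ project onto an $|S|$-dimensional subspace of $\mathbb R^n$ that depends only on $Z$ and contains its columns indexed by $S$. Put $P_S^\perp=I-P_S$. For $|S|=s$, define

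$$
A_{Sj}=P_S^\perp(L^j)^TP_S^\perp-\frac{\mathrm{tr}(P_S^\perp L^j)}{n-s}P_S^\perp,\qquad T_S(w)=(w^*A_{Sj}w)_{j\le p}.
$$

These matrices have trace zero, as in the quadratic moments of Lee (2007).

Let $H=s\Lambda+K$. A candidate $b'=(b'_k)_{k<K}$ has residuals $w_k=y_k-X_kb'_k$. Call it *admissible* if two requirements hold. First,

$$
\max_k|b'_k-\tilde b_k|\le C_3\sqrt{H/n}. \tag{3}
$$

Second, for every unit vector $a=(a_k)\in(\mathbb C^p)^K$, some

$$
S\in\arg\min_{|S|=s}\sum_k\frac{|a_k|}{\nu_k}\|P_S^\perp w_k\|^2
\quad\text{satisfies}\quad
\Big|\sum_k\frac{a_k^*T_S(w_k)}{\nu_k}\Big|\le C_4(\sqrt{nK}+H). \tag{4}
$$

The estimator $\hat b^{\rm P}$ is any measurably chosen admissible candidate, or zero if there is none.

Reconciling one test per direction is familiar from mean estimation (Lugosi and Mendelson 2019). The particular feature of (4) is that the covariates are selected afresh for each direction. The weights $|a_k|$ make the selection control the omitted-variable bias in that direction.

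## 3 Asymptotic properties

Recall that $\kappa=2r/(2r+1)$.

**Theorem 3.1.** *Under C1–C5 with $\Omega=I$,*

$$
\mathcal R_I\ge c\Big[n^{-\kappa}+\min\Big\{\frac{s^2\log^2(e+d/s^2)}{n^2},\ \frac{q\sqrt d}{n^2},\ \Big(\frac d{n^2}\Big)^\kappa,\ 1\Big\}\Big].
$$

*The bound remains true if the covariates are known to be independent Gaussian MA(1) series with variance one and lag-one correlation $\varrho/4$.*

The proof uses many weak covariate effects whose combined autocorrelation cancels that of the lag kernel. The curves then look like white noise, and the individual effects are too small to be detected.

**Theorem 3.2.** *Under C1–C5, for every known positive definite $\Omega$,*

$$
\mathcal R_\Omega\le C\Big[n^{-\kappa}+\min\Big\{\frac{s^2\log^2d}{n^2},\ \frac{q\sqrt d\log^3d}{n^2},\ \Big(\frac d{n^2}\Big)^\kappa,\ 1\Big\}\Big].
$$

*On the subclass with serially independent covariates, the minimax risk is at most $Cn^{-\kappa}$ for all $d,s,q$.*

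The first three terms of the minimum come from $\hat b^{\rm P}$, $\hat b^{\rm E}$ and $\hat b^{\rm M}$, respectively. The pooled estimator does not use $\Omega$.

**Corollary 3.3.** *If $s\le d^{1/2-\epsilon}$ for a fixed $\epsilon>0$, then, with constants that also depend on $\epsilon$,*

$$
\mathcal R_I\asymp n^{-\kappa}+\min\{(s\log d/n)^2,1\}.
$$

*If $s=d$ and $q=\infty$, then $\mathcal R_I\asymp\min\{(1/n+d/n^2)^\kappa,1\}$.*

Thus uniform consistency is possible in the first case exactly when $s\log d=o(n)$. Without any sparsity, it is possible exactly when $d=o(n^2)$.

Each of the three terms can be decisive. Take $r=1$ and $d=n^{3/2}$, and ignore logarithms. The risk is $n^{-9/20}$ for $s=q=n^{4/5}$, it is $n^{-2/5}$ for $s=n^{4/5}$ and $q=\infty$, and it is $n^{-1/3}$ without sparsity.

Since (2) separates over $k$, it is natural to estimate each $b_k$ from $(y_{tk})_t$ and the covariates alone. Call such an estimator *frequencywise*. A debiased lasso applied to each equation is an example.

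**Theorem 3.4.** *Let $q=\infty$ and $s\le\sqrt d$. Every frequencywise estimator has maximal risk over $\mathcal P_I$ at least*

$$
c\min\big\{(s\log(e+d/s^2)/n)^{2\kappa},\,1\big\}.
$$

For $r=1$, $d=n^3$ and $s\asymp n^{2/3}/\log n$, this bound has order $n^{-4/9}$, while the minimax risk has order $n^{-2/3}$.

## 4 Conclusion

Serially dependent covariates impose a cost on the lag kernels that is absent for serially independent ones. Under C1–C5 with $\Omega=I$, we have determined this cost up to logarithms for both layers of sparsity.

Logarithmic gaps remain outside the regimes of Corollary 3.3. The lower bound uses a particular covariate law and unknown noise variances; it is not a claim about every covariate law. The sparse estimators search over subsets, and we do not know whether the pooled rate is attainable in polynomial time.

## SUPPLEMENTARY MATERIAL

### A. Proofs of the lower bounds

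Put $N=n+p$. We use two standard facts. First, for symmetric $D$ with $\|D\|\le1/2$,

$$
\mathrm{KL}\big(\mathcal N(0,I+D),\mathcal N(0,I)\big)\le\tfrac12\|D\|_F^2. \tag{5}
$$

Second, a hypergeometric variable $O$ satisfies (Hoeffding 1963)

$$
Ee^{xO}\le\exp\{(e^x-1)EO\},\qquad x\ge0. \tag{6}
$$

For $\omega\in\{0,1\}^K$, we set $b_{1k}=-\theta\omega_k$ for $1\le k\le K$ and all other lag coefficients to zero. The frequencies outside $1,\dots,K$ are fixed pure noise and can be ignored. Each remaining frequency gives two real series, its cosine and sine coefficients. Since $b_{1k}$ is real, each series obeys a real autoregression with that coefficient.

The covariates have the MA(1) law of Theorem 3.1. Let $Q$ be the law under which the $2K$ series are independent standard white noises, independent of the covariates.

**Lemma A.1.** *For each $\omega$, let $P_\omega$ be a mixture of laws in $\mathcal P_I$ with the above lag coefficients. If $\mathrm{KL}(P_\omega,Q)\le K/16$ for all $\omega$, then, for uniform $\omega$, every estimator satisfies $E\sum_{k=1}^K|\hat b_{1k}-b_{1k}|^2\ge K\theta^2/16$.*

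*Proof.* The bits are independent, so $\sum_kI(\omega_k;\text{data})\le I(\omega;\text{data})\le K/16$. By Fano's inequality and concavity of the binary entropy $h$, the average bit error probability $x$ of any decoder satisfies $\log2-h(x)\le1/16$. Hence $x\ge1/4$. When $\omega_k$ is decoded by rounding $\hat b_{1k}$, each error costs at least $\theta^2/4$. ∎

**The cancellation.** Let $\vartheta=\varrho/4$, $0<v\le1/16$ and $\theta=\vartheta v$. Let $G$ be a real $d\times2K$ matrix with

$$
\|G^TG-vI\|_F\le1/16. \tag{7}
$$

Then $\|G\|^2\le1/8$. Series with $\omega_k=0$ remain standard white noise. A series $i$ with $\omega_k=1$ follows

$$
y^i_t=-\theta y^i_{t-1}+G_{\cdot i}^Tz_{t-1}+(1+\theta^2-v)^{1/2}\xi^i_t,
$$

where the $\xi_t^i$ are independent standard normals. Call this law $P_{\omega,G}$. It satisfies C2–C4.

The construction rests on the identity

$$
v(1+2\vartheta\cos\lambda)+(1+\theta^2-v)=|1+\theta e^{i\lambda}|^2 .
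$$

Let $G_\omega$ consist of the active columns of $G$. By the identity, the spectral matrix of the active series, multiplied by $2\pi$, is

$$
I+(G_\omega^TG_\omega-vI)\,\frac{1+2\vartheta\cos\lambda}{|1+\theta e^{i\lambda}|^2}.
$$

Whiten each observed covariate path. The active series and the covariates then have joint covariance

$$
I+\begin{pmatrix}(G_\omega^TG_\omega-vI)\otimes F_0&B\\B^T&0\end{pmatrix},\qquad B=G_\omega^T\otimes F. \tag{8}
$$

Here $F_0$ is the $N\times N$ covariance of one covariate passed through the autoregressive filter, and $F$ is its cross-covariance with the whitened path. Neither depends on $G$. We have $\|F\|^2\le\|F_0\|\le2$, so $\|B\|\le1/2$.

**Lemma A.2.** *Let $G,G'$ be independent draws from a prior supported on (7), and let $P_\omega=E\,P_{\omega,G}$. Let $J$ count the positions at which both matrices are nonzero. If all their entries lie in $\{0,\pm\delta\}$, then*

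$$
\mathrm{KL}(P_\omega,Q)\le16N\,E\|G^TG-vI\|_F^2+\log E\exp\{2N\delta^2J+4N\|G^TG'\|_F^2\}. \tag{9}
$$

*Proof.* Define the Gaussian law $\tilde P_{\omega,G}$ by deleting the term with $F_0$ from (8), and let $\tilde P_\omega$ be its mixture. The covariance of $\tilde P_{\omega,G}$ lies between $I/2$ and $3I/2$. So (5) and convexity give

$$
\mathrm{KL}(P_\omega,\tilde P_\omega)\le8N\,E\|G^TG-vI\|_F^2 .
$$

The variational formula for relative entropy, applied to $\log(d\tilde P_\omega/dQ)$, gives

$$
\mathrm{KL}(P_\omega,Q)\le2\,\mathrm{KL}(P_\omega,\tilde P_\omega)+\log E_Q(d\tilde P_\omega/dQ)^2 .
$$

For centered Gaussian laws with covariances $I+D$ and $I+D'$, where $\|D\|,\|D'\|\le1/2$, direct integration shows that the product of their likelihood ratios has mean $\det(I-DD')^{-1/2}$ under $\mathcal N(0,I)$. For $\tilde P_{\omega,G}$ and $\tilde P_{\omega,G'}$ this equals $\det(I-W)^{-1}$, where

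$$
W=G_\omega^TG'_\omega\otimes FF^T,\qquad\|W\|\le1/4 .
$$

The logarithmic series yields $-\log\det(I-W)\le\mathrm{tr}\,W+\|W\|_F^2$. Finally, $\mathrm{tr}\,W\le2N\delta^2J$ and $\|W\|_F^2\le4N\|G^TG'\|_F^2$. ∎

**Proof of Theorem 3.1.** Let $\eta>0$ be a sufficiently small constant.

*Step 1: the term $n^{-\kappa}$.* This step does not use the cancellation. Take no covariate effects, unit innovation variances, $K=\lfloor n^{1/(2r+1)}\rfloor$ and $\theta^2=\eta/N$. Then C1 holds. Each series has covariance within $C\theta$ of $I$ in operator norm, so (5) gives $\mathrm{KL}(P_\omega,Q)\le C\eta K$. Lemma A.1 yields $\mathcal R_I\ge cn^{-\kappa}$.

This proves the theorem for $d<n$, because then $(d/n^2)^\kappa\le n^{-\kappa}$. Below we may assume $d\ge4$.

*Step 2: one frequency.* We use a sparse prior of the kind in Ingster et al. (2010) and Cai and Guo (2017). Let $K=1$, let $s_0$ be the largest even integer not exceeding $\min(s,\sqrt d)$, and put

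$$
\delta^2=\eta\min\{N^{-1}\log(1+d/s_0^2),\ 1/s_0\},\qquad v=s_0\delta^2/2\le\eta .
$$

Choose $s_0$ rows of $G$ uniformly. Set half of them to $(\delta,0)$ and half to $(0,\delta)$, and leave the other rows zero. Then $G^TG=vI$, and C1 and C5 hold.

Let $O$ be the number of rows chosen by both $G$ and $G'$. It is hypergeometric with mean $s_0^2/d$. We have $J\le O$ and $\|G^TG'\|_F^2\le v\delta^2O$. Hence (9) and (6) give

$$
\mathrm{KL}(P_\omega,Q)\le\log Ee^{3N\delta^2O}\le\frac{s_0^2}d\{(1+d/s_0^2)^{3\eta}-1\}\le3\eta .
$$

Thus $\mathcal R_I\ge cv^2$. This proves the theorem if $s\le\sqrt d$. It also does so if $s>\sqrt d>n$, since then $v\ge c$.

*Step 3: many frequencies with a shared support.* Suppose $s>\sqrt d$ and $d\le n^2$. Let $m\ge1$ be the largest integer with

$$
m^2\le\min\{s^2/d,\ q/\sqrt d,\ (n^2/d)^{1/(2r+1)}\}. \tag{10}
$$

Put

$$
K=m^2,\qquad s_0=\lfloor m\sqrt d\rfloor,\qquad\delta^2=\eta/N,\qquad v=\frac{s_0\delta^2}{2m}\asymp\frac{\eta\sqrt d}n .
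$$

By (10), $m\le\sqrt d$ and $m\sqrt d\le n$. Therefore $K\le n$ and $s_0\le n$.

Choose $s_0$ rows uniformly. In each, independently choose $m$ of the $2K$ positions uniformly and fill them with independent random signs times $\delta$. Condition C5 holds because $s_0\le s$ and $s_0m\le q$. Condition C1 holds because $K^{2r+1}\theta^2\le\eta^2$.

The nonzero rows are IID with squared norm $m\delta^2$, and $EG^TG=vI$. Therefore

$$
E\|G^TG-vI\|_F^2\le s_0m^2\delta^4\le\eta^2K/N .
$$

The event $\mathcal A=\{\|G^TG-vI\|_F^2\le\eta K/N\}$ has probability at least $1-\eta$ and implies (7). We take as prior the law of $G$ given $\mathcal A$. The first term of (9) is then at most $16\eta K$. By Cauchy–Schwarz, the expectation in the second term is at most

$$
(1-\eta)^{-2}\big(Ee^{4\eta J}\big)^{1/2}\big(E\,1_{\mathcal A}(G)\,e^{8N\|G^TG'\|_F^2}\big)^{1/2}, \tag{11}
$$

where $G$ and $G'$ are now unconditioned.

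The number $O$ of shared rows has mean $s_0^2/d\le K$. The overlaps within shared rows are independent hypergeometric variables with mean $m^2/(2K)=1/2$. Two applications of (6) give

$$
Ee^{4\eta J}\le Ee^{4\eta O}\le e^{8\eta K}.
$$

For the last factor in (11), condition on $G\in\mathcal A$ and on the positions in $G'$. Then $\|G^TG'\|_F=\|R\varsigma\|$, where $\varsigma$ is the sign vector of $G'$ and the matrix $R$ satisfies

$$
\|R\|^2\le\delta^2/8,\qquad\|R\|_F^2=Om^2\delta^4 .
$$

If $\xi$ is a standard normal vector and $x\|R\|^2\le1/4$, then

$$
Ee^{x\|R\varsigma\|^2}=Ee^{\sqrt{2x}\,\xi^TR\varsigma}\le Ee^{x\|R^T\xi\|^2}\le e^{2x\|R\|_F^2}.
$$

With $x=8N$, the right side is $\exp(16\eta^2OK/N)\le e^{4\eta O}$. So (11) is at most $(1-\eta)^{-2}e^{8\eta K}$, and $\mathrm{KL}(P_\omega,Q)\le28\eta K$. Lemma A.1 and (10) now give

$$
\mathcal R_I\ge c\,\frac{m^2d}{n^2}\ge c\min\Big\{\frac{s^2}{n^2},\ \frac{q\sqrt d}{n^2},\ \Big(\frac d{n^2}\Big)^\kappa\Big\}.
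$$

Since $\log(e+d/s^2)\le2$ in this case, the theorem follows. ∎

**Proof of Theorem 3.4.** Take $G$, $v$ and $\theta$ from Step 2. Use this same $d\times2$ matrix at each of $K=\lfloor(\eta/v)^{2/(2r+1)}\rfloor$ frequencies, with independent uniform bits $\omega_k$. Conditions C1–C5 hold, since $K^{2r+1}\theta^2\le\eta^2$ and $q=\infty$.

At each frequency, a frequencywise estimator sees exactly the experiment of Step 2, so its Bayes risk there is at least $\theta^2/16$. Summing gives $K\theta^2/16\ge cv^{2\kappa}$. ∎

### B. Proofs of the upper bounds

The zero estimator has risk at most $2M$, so we may assume that $n$ is large. All our estimators are unchanged when one frequency is multiplied by a positive constant. We therefore take $\sigma_k=1$ for $k<K$.

At a given frequency, write $(1-\sum_jb_jx^j)^{-1}=\sum_{h\ge0}\psi_hx^h$, and set $\psi_h=0$ for $h<0$. Condition C1 gives $|\psi_h|\le\varrho^{h/p}$ by induction. The matrix $\Psi=(\psi_{j-i})_{j,i\le p}$ has inverse $\Phi(b)$, so $|\Psi\Delta|\ge|\Delta|/2$ for all $\Delta\in\mathbb C^p$.

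By C3 and C4, the auto- and cross-covariances at lag $h$ of $y_t$, $e_t$ and $u^T\Omega^{-1/2}z_t$, for $\|u\|=1$, are bounded by $Ce^{-c|h|}$. Also $E|y_t|^2\ge1$.

We use two published inequalities.

- **Hanson–Wright** (Rudelson and Vershynin 2013). If $\xi$ is a centered Gaussian vector with covariance norm at most $C$, then $|\xi^*A\xi-E\xi^*A\xi|\le C(\|A\|_F\sqrt x+\|A\|x)$ with probability at least $1-4e^{-x}$.
- **Hypercontractivity** (Janson 1997, Theorem 5.10). A polynomial $f$ of degree at most four in Gaussian variables satisfies $\|f\|_{L^m}\le(m-1)^2\|f\|_{L^2}$ for $m\ge2$.

**Lemma B.1.** *If $d\le n^2$, then $E|\hat b^{\rm M}-b|^2\le C(1/n+d/n^2)$. If also $d\ge n$ and $C_2$ is large, then $|\hat b^{\rm M}-b|\le\rho_n$ with probability at least $1-Cn^{-4}$.*

*Proof.* Put $m_i=E[y_{t-i}\Omega^{-1/2}z_{t-1}]$ and $V_{ij}=E[\bar y_{t-i}y_{t-j}]-m_i^*m_j$. Then $\|m_i\|\le C$, and the $V_{ij}$ are the covariances of the $y_{t-i}$ after regression on $z_{t-1}$. Model (2) gives $V_{i0}=\sum_{j\ge1}V_{ij}b_j$ for $i\ge1$.

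The residual of $\sum_j\Delta_jy_{t-j}$ after this regression has covariances $\Psi\Delta$ with $e_{t-1},\dots,e_{t-p}$. Its variance is thus at least $|\Delta|^2/4$, which means that $(V_{ij})_{i,j\ge1}\succeq I/4$. Since $b$ is feasible in the definition of $\hat b^{\rm M}$, it follows that

$$
|\hat b^{\rm M}-b|\le C\max_{i,j}|\hat V_{ij}-V_{ij}| .
$$

By Isserlis' formula, the sample autocovariances have variance at most $C/n$. Likewise, $E|u^*(\hat m_i^{(l)}-m_i)|^2\le C\|u\|^2/n$ for every $u$ and $l=1,2$. If the two thirds of the sample were independent, conditioning on one of them would give

$$
E|\hat m_i^{(1)*}\hat m_j^{(2)}-m_i^*m_j|^2\le C(1/n+d/n^2).
$$

The left side is a sum of $O(d^2)$ averages of Gaussian moments of order at most eight, with bounded coefficients. By Isserlis' formula, the dependence between the thirds changes it by at most $Cd^2e^{-cn}\le C/n$. This proves the first claim. The second follows from hypercontractivity with $m=4\log n$ and Markov's inequality. ∎

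For the next two lemmas, assume $d\ge n$. At each frequency, the following bounds hold with probability at least $1-Cn^{-4}$, simultaneously for all $\Delta\in\mathbb C^p$, $1\le j\le p$ and $|S|\le n$:

$$
c\le\nu\le C,\qquad\|X\|\le C\sqrt n,\qquad\big|\|e\|^2-n\big|\le C\sqrt{n\log n}, \tag{12}
$$

$$
|(L^je)^*X\Delta-n(\Psi\Delta)_j|+|e^*L^jX\Delta|+|e^*X\Delta|\le C\sqrt{n\Lambda}\,|\Delta|, \tag{13}
$$

$$
\|P_Se\|^2+\|P_SL^je\|^2+\|P_S(L^j)^Te\|^2\le C|S|\Lambda. \tag{14}
$$

Indeed, (12) and (13) concern a bounded number of sample covariances. They follow from Hanson–Wright and $E[y_{t-i}\bar e_{t-j}]=\psi_{j-i}$. For (14), condition on $Z$, use Hanson–Wright with $x=6|S|\Lambda$, and sum over the nonempty sets $S$.

**Lemma B.2.** *Let $h=(\|g\|_0+1)\Lambda\le c_1n$. For $C_1$ large and $c_1$ small, (12)–(14) imply*

$$
|\tilde b-b|\le C\sqrt{h/n},\qquad|\check b-b|\le C(|\mathrm{ac}(e)|+h)/n .
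$$

*Proof.* Put $\Delta=b-\tilde b$, $u=Z(g-\tilde g)$ and $D=X\Delta+u$, so that $\tilde e=e+D$. Let $h'=h+\Lambda\|\tilde g\|_0\le2c_1n$. Take the inner products of $D$ with the vectors $L^je$. By (12), (13), and (14) applied to the union of the two supports,

$$
n|\Delta|\le C\sqrt n\|D\|+C\sqrt{h'}\,(\|u\|+\sqrt n|\Delta|).
$$

Also $\|u\|\le\|D\|+C\sqrt n|\Delta|$. For small $c_1$, these give $\sqrt n|\Delta|+\|u\|\le C\|D\|$, and hence $|e^*D|\le C\sqrt{h'}\|D\|$.

Comparing the criterion at $(\tilde b,\tilde g)$ and at $(b,g)$ yields

$$
\|D\|^2+C_1\nu\Lambda\|\tilde g\|_0\le C\sqrt{h'}\|D\|+C_1\nu\Lambda\|g\|_0 .
$$

For large $C_1$ this implies $\|D\|^2+h'\le Ch$, which proves the first bound.

Expanding $\tilde e=e+D$ and using (12)–(14) again, we obtain

$$
\mathrm{ac}(\tilde e)=\mathrm{ac}(e)+n\Psi\Delta+O(h),\qquad\|\tilde e\|^2=n+O(\sqrt{nh})\ge n/2 .
$$

Since $\Phi(\tilde b)=\Psi^{-1}+O(|\Delta|)$, substitution in the definition of $\check b$ gives the second bound. ∎

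**Lemma B.3.** *Let $K=\lceil n^{1/(2r+1)}\rceil$. There are constants $C_3,C_4,c_2$ such that, if $H=s\Lambda+K\le c_2n$, then with probability at least $1-Cn^{-3}$,*

$$
\sum_{k<K}|\hat b^{\rm P}_k-b_k|^2\le C(K/n+H^2/n^2).
$$

*Proof. Step 1: concentration across frequencies.* For $|S|=s$, put $R_{Sj}=A_{Sj}-(L^j)^T$. Since $|\mathrm{tr}(P_S^\perp L^j)|=|\mathrm{tr}(P_SL^j)|\le s$,

$$
R_{Sj}=-P_S(L^j)^T-(L^j)^TP_S+P_S(L^j)^TP_S+O(s/n)P_S^\perp .
$$

Thus $R_{Sj}$ has trace zero, norm at most $C$, and Frobenius norm at most $C\sqrt s$. By (12) and (14),

$$
\|R_{Sj}e_k\|+\|R_{Sj}^Te_k\|\le C\sqrt H. \tag{15}
$$

Put $u_{Sk}=P_S^\perp Zg_k$ and, with $0/0=0$,

$$
\zeta_{Sk}=\|u_{Sk}\|^{-1}\Big(|u_{Sk}^*e_k|+\sum_j|u_{Sk}^*A_{Sj}e_k|+\sum_j|e_k^*A_{Sj}u_{Sk}|\Big).
$$

We claim that, with probability at least $1-Cn^{-3}$, for all $|S|=s$,

$$
\begin{gathered}
\sum_k|\mathrm{ac}(e_k)|^2\le CnK,\qquad\sum_k\zeta_{Sk}^2\le CH,\\
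\sum_k(\|P_Se_k\|^2-s)^2+\sum_k|T_S(e_k)-\mathrm{ac}(e_k)|^2\le CH^2.
\end{gathered} \tag{16}
$$

Condition on $Z$. For a fixed unit vector $\alpha\in\mathbb C^K$, the form $\sum_k\alpha_ke_k^*Ae_k$ has Frobenius norm $\|A\|_F$ and operator norm at most $\|A\|$. Apply Hanson–Wright on a $1/2$-net of at most $25^K$ such vectors.

Taking $A=(L^j)^T$ and $x=CK$ gives the first bound. Taking $A=P_S$ or $A=R_{Sj}$ and $x=CH$, with a union bound over at most $d^s$ sets, gives the third. For the second, each $\zeta_{Sk}$ is a sum of $2p+1$ moduli of centered Gaussians with bounded variances, and these sums are independent over $k$. So $\sum_k\zeta_{Sk}^2\le C(K+x)$ outside probability $e^{-x}$, and the same union bound applies.

From now on, assume (12)–(16) for all $k<K$. By Lemma B.2, we can fix $C_3$ so that the true $b$ satisfies (3).

*Step 2: the weighted omitted signal.* Let $b'$ satisfy (3), and put $\Delta_k=b_k-b'_k$. Then

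$$
w_k=Zg_k+e_k+X_k\Delta_k,\qquad n|\Delta_k|^2\le C\sqrt{nH}\,|\Delta_k| .
$$

Let $S_0$ be a set of size $s$ that contains all active covariates. Writing $f_k=e_k+X_k\Delta_k$, we have

$$
\begin{aligned}
\|P_S^\perp w_k\|^2-\|P_{S_0}^\perp w_k\|^2
&=\|u_{Sk}\|^2+2\,\mathrm{Re}\,u_{Sk}^*f_k+\|P_{S_0}f_k\|^2-\|P_Sf_k\|^2\\
&\ge\tfrac12\|u_{Sk}\|^2-C\zeta_{Sk}^2-C\sqrt{nH}|\Delta_k|+\|P_{S_0}e_k\|^2-\|P_Se_k\|^2 .
\end{aligned}
$$

Fix a unit vector $a$, and let $S$ be any minimizer in (4). Multiply by $|a_k|/\nu_k$ and sum over $k$. The left side becomes nonpositive, and the weights have bounded Euclidean norm. The last two terms have the same centering $s$, so (16) bounds their weighted difference by $CH$. Hence

$$
\sum_k\frac{|a_k|}{\nu_k}\|u_{Sk}\|^2\le CH+C\sqrt{nH}\,\|\Delta\|,\qquad\text{where }\|\Delta\|^2=\sum_k|\Delta_k|^2. \tag{17}
$$

*Step 3: inverting the tests.* Since $A_{Sj}=P_S^\perp A_{Sj}P_S^\perp$, we have $T_S(w_k)=T_S(e_k+u_{Sk}+X_k\Delta_k)$. Expand this quadratic form.

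By (13) and (15), the cross terms between $e_k$ and $X_k\Delta_k$ equal $n\Psi_k\Delta_k+O(\sqrt{nH}|\Delta_k|)$. Those between $e_k$ and $u_{Sk}$ are at most $\|u_{Sk}\|\zeta_{Sk}$. The terms without $e_k$ are $O(\|u_{Sk}\|^2+n|\Delta_k|^2)$. Therefore

$$
|T_S(w_k)-T_S(e_k)-n\Psi_k\Delta_k|\le C\big(\|u_{Sk}\|^2+\zeta_{Sk}^2+\sqrt{nH}|\Delta_k|\big).
$$

Together with (16) and (17), this gives

$$
\Big|\sum_k\frac{a_k^*\{T_S(w_k)-n\Psi_k\Delta_k\}}{\nu_k}\Big|\le C_4(\sqrt{nK}+H)+C\sqrt{nH}\,\|\Delta\| \tag{18}
$$

for a suitable constant, which we take as $C_4$.

With $\Delta=0$, (18) shows that the true $b$ is admissible. For any other admissible $b'$, choose $a$ proportional to $(\Psi_k\Delta_k/\nu_k)_k$. Then (4) and (18) give

$$
cn\|\Delta\|\le2C_4(\sqrt{nK}+H)+C\sqrt{nH}\,\|\Delta\| .
$$

For small $c_2$, the last term is absorbed on the left. ∎

**Proof of Theorem 3.2.** Truncation contributes at most $2MK^{-2r}$ to the risk. We treat the terms of the minimum in turn. The zero estimator gives the term $1$.

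*The term $(d/n^2)^\kappa$.* We may assume $d\le n^2$. Lemma B.1 with $K=\lceil(1/n+d/n^2)^{-1/(2r+1)}\rceil$ gives risk at most $C(1/n+d/n^2)^\kappa$. This proves the whole bound when $d<n$.

For the other two terms, let $d\ge n$ and $K=\lceil n^{1/(2r+1)}\rceil$. The loss is always at most $Cn$, so exceptional events of probability $Cn^{-3}$ are negligible.

*The term $s^2\Lambda^2/n^2$.* If $s\Lambda>c_2n/2$, use the zero estimator. Otherwise $H\le c_2n$ for large $n$, and Lemma B.3 gives risk at most $C(n^{-\kappa}+s^2\Lambda^2/n^2)$.

*The term $q\sqrt d\Lambda^3/n^2$.* If $d>n^2$, this term is at least $s\Lambda/n\ge\min\{s^2\Lambda^2/n^2,1\}$, so nothing remains to prove.

Let $d\le n^2$ and $s_k=\|g_k\|_0$. After projection onto the unit ball, the second bound of Lemma B.2 holds at every frequency, because it is trivial when $h>c_1n$. By Lemma B.1, the ball around $\hat b_k^{\rm M}$ contains $b_k$ outside an exceptional event. Hence

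$$
|\hat b_k^{\rm E}-b_k|^2\le C\min\Big\{\frac{|\mathrm{ac}(e_k)|+(s_k+1)\Lambda}n,\ \rho_n\Big\}^2\le C\,\frac{|\mathrm{ac}(e_k)|^2+\Lambda^2}{n^2}+C\,\frac{s_k\Lambda\rho_n}n .
$$

Sum over $k$, using $E|\mathrm{ac}(e_k)|^2\le pn$, $\Lambda^2\le Cn$ and $\sum_ks_k\le q$. The result is at most $C(K/n+q\sqrt d\Lambda^3/n^2)$, as required.

*Serially independent covariates.* In this case $m_i=0$ for $i\ge1$. Omit the correction from $\hat V_{ij}$. The proof of Lemma B.1 then gives mean squared error at most $C/n$ at each frequency, for every $d$. The risk is therefore at most $Cn^{-\kappa}$. ∎

**Proof of Corollary 3.3.** Suppose $s\le d^{1/2-\epsilon}$. Then

$$
\log(e+d/s^2)\asymp\Lambda,\qquad s^2\Lambda^2\lesssim s\sqrt d\le\min(q\sqrt d,\,d).
$$

Also $(d/n^2)^\kappa\ge\min(d/n^2,1)$. So the minima in Theorems 3.1 and 3.2 both have order $\min\{s^2\Lambda^2/n^2,1\}$.

Now suppose $s=d$ and $q=\infty$. For $d<n$, both bounds have order $n^{-\kappa}$. For $d\ge n$, both minima equal $\min\{(d/n^2)^\kappa,1\}$. ∎
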